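# A Short Proof of the Vertex Conditions for Configuration-Constrained Control Lyapunov Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Houska, Müller, and Villanueva characterized the nominal and robust control Lyapunov functions (CLFs) of a constrained linear system whose epigraphs are configuration-constrained polyhedra. This paper derives both characterizations from one short lemma. The control Lyapunov inequality says that every point of the epigraph satisfies a certain convex condition, and the vertex conditions say that the generators of the epigraph satisfy it. The proof neither evaluates the CLF at a vertex nor partitions its domain. We also make explicit a hypothesis on the template that the robust theorem needs, and give the form that this theorem takes without it.

**Key words:** Linear Systems, Control Lyapunov Functions, Polyhedral Computing, Vertex Control, Min-Max Control

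## 1 Introduction

Control Lyapunov functions (CLFs) certify that a system can be stabilized, as in the work of Artstein [1], and they serve as terminal costs in model predictive control, as surveyed by Mayne et al. [10]. For constrained linear systems, polyhedral CLFs are a natural choice; see Blanchini [4] and the overview [7]. Their use goes back to Gutman and Cwikel [5], who showed that control invariance of a polytope can be verified at its vertices, because convex combinations of vertex inputs serve all other states.

Several authors have carried this interpolation idea from sets to cost functions. Jones and Morari [9] combined polyhedral approximations of an optimal cost with barycentric interpolation of inputs. Rosolia and Borrelli [11] proved that the convexification of suitable stored costs is a robust CLF. In a different line of research, Aubin [2] and Aubin and Frankowska [3] studied Lyapunov and value functions through the viability of their epigraphs, treating the function value as an additional state.

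More recently, Houska, Müller, and Villanueva [6] applied the configuration constraints of [12] to epigraphs. Their Theorems 1 and 2 give necessary and sufficient convex conditions for such a polyhedron to represent a nominal or a robust CLF. Villanueva et al. [13] extended the sufficiency part to nonlinear systems, and the approximation power of configuration templates is studied in [8]. The proofs in [6] and [13] first establish an inequality between function values at the vertices and then extend it to the whole domain. As shown below, function values at the vertices are not needed.

### 1.1 Contribution

This paper gives a simpler proof of the two main theorems of [6]. Both implications of both theorems follow from Lemma 1, whose proof uses only the definitions of an epigraph and of convexity. The theorems belong to [6], the interpolation of inputs to [5], and the epigraph viewpoint to [2,3]. Our contribution is to combine the last two so that the intermediate steps of the earlier proofs disappear.

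One point of the robust statement requires care. Theorem 2 of [6] normalizes the CLF through the last inequality of the template, and tacitly takes this inequality to be active somewhere. Example 1 shows that the statement fails otherwise. Our Theorem 2 holds for every template and reduces to the statement of [6] whenever that inequality is active. All numbers and comments concerning [6] refer to its arXiv version of March 2025.

### 1.2 Overview

- Section 2 fixes the system class and the definition of CLFs.
- Section 3 proves the lemma and the two theorems.
- Section 4 compares the argument with earlier ones and gives an example.
- Section 5 summarizes the results.

### 1.3 Preliminaries and Notation

We set $n=n_x+1$, write points of $\mathbb R^n$ as $(x,t)$, and call $t$ the height. The vertical ray is $K_n=\{(0,\tau)\mid\tau\ge0\}$, and $\oplus$ is the Minkowski sum. The indicator function $I_{\mathbb X}$ equals $0$ on $\mathbb X$ and $\infty$ elsewhere.

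A function $M:\mathbb R^{n_x}\to\mathbb R\cup\{\infty\}$ is *proper compact convex* if its domain is non-empty and compact and $\operatorname{epi}(M)=\{(x,t)\mid M(x)\le t\}$ is closed and convex. It is *positive definite* if $M(0)=0$ and $M(x)>0$ for $x\neq0$.

## 2 Control Lyapunov Functions

This section recalls the setting of [6], with the nominal system treated as a special case of the uncertain one.

### 2.1 Constrained Linear Systems

We consider the system

$$
x_{k+1}=A_kx_k+B_ku_k+w_k,\qquad x_k\in\mathbb X,\quad u_k\in\mathbb U,\quad (A_k,B_k,w_k)\in\mathbb D, \tag{1}
$$

with stage cost $L$. It is called *nominal* if $\mathbb D=\{(A,B,0)\}$.

**Assumption 1.** The sets $\mathbb X\subseteq\mathbb R^{n_x}$ and $\mathbb U\subseteq\mathbb R^{n_u}$ are non-empty, closed, and convex. The set $\mathbb D$ is compact, and $B$ has full column rank for at least one $(A,B,w)\in\mathbb D$.

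**Assumption 2.** The function $L:\mathbb R^{n_x}\times\mathbb R^{n_u}\to\mathbb R$ is convex.

Both assumptions follow from those of [6]. The further requirements made there, such as $L\geq0$ and convexity of $\mathbb D$, are not needed here.

### 2.2 Nominal and Robust CLFs

The control Lyapunov inequality (CLI) requires that, for all $x\in\mathbb R^{n_x}$,

$$
M(x)\ \ge\ \min_{u\in\mathbb U}\ \sup_{(A,B,w)\in\mathbb D}\ L(x,u)+I_{\mathbb X}(x)+M(Ax+Bu+w). \tag{2}
$$

As in [6], the minimum exists for every proper compact convex $M$. Indeed, the supremum is lower semi-continuous in $u$, and it is finite only on a bounded set, because $\operatorname{dom}(M)$ is bounded and some $B$ is injective.

**Definition 1.** Let $M$ be proper compact convex and satisfy (2). For a nominal system, $M$ is an *$L$-CLF* if it is positive definite. For a general system, $M$ is a *robust $L$-CLF* if $M\ge0$ and $M(x_{\mathrm s})=0$ for some $x_{\mathrm s}\in\mathbb X$.

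## 3 Vertex Conditions via Epigraphs

This section reduces the CLI to finitely many points and then states the result in the nominal and in the robust case.

### 3.1 Configuration Templates

For a facet matrix $F=(G\ \ h)\in\mathbb R^{\mathsf f\times n}$ and a parameter $z\in\mathbb R^{\mathsf f}$, let

$$
P(z)=\{(x,t)\mid Gx+ht\le z\}.
$$

**Definition 2** ([6]). Let $E\in\mathbb R^{\mathsf e\times\mathsf f}$ and $V_1,\dots,V_{\mathsf v}\in\mathbb R^{n\times\mathsf f}$. We call $(F,E,V)$ a *configuration triplet* if

$$
P(z)=\operatorname{conv}(V_1z,\dots,V_{\mathsf v}z)\oplus K_n \tag{3}
$$

holds for exactly those $z$ that satisfy $Ez\le0$.

We fix such a triplet and write $V_iz=(R_iz,\,s_i^\intercal z)$. As in [6], the notation $P(z)\in\mathcal P(E)$ stands for $Ez\le0$. The block structure imposed on $F$ in [6, Assumption 4] will not be used.

If $Ez\le0$, then $P(z)$ is closed and convex. By (3), it is also stable under adding $K_n$, has heights bounded from below, and projects onto the polytope $\operatorname{conv}(R_1z,\dots,R_{\mathsf v}z)$. It is therefore the epigraph of the proper compact convex function $M_z(x)=\inf\{t\mid(x,t)\in P(z)\}$, and

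$$
\min_x M_z(x)=\min_i\, s_i^\intercal z. \tag{4}
$$

### 3.2 Admissible Points

We regard the height as a budget that must pay for the current stage and for the height of every possible successor.

**Definition 3.** A point $(x,t)$ is *admissible*, with *certificate* $(u,y)\in\mathbb R^{n_u}\times\mathbb R$, if

$$
\begin{gathered}
x\in\mathbb X,\qquad u\in\mathbb U,\qquad L(x,u)+y\le t,\\
(Ax+Bu+w,\ y)\in P(z)\quad\text{for all }(A,B,w)\in\mathbb D.
\end{gathered} \tag{5}
$$

**Lemma 1.** *Let Assumptions 1 and 2 hold and let $Ez\le0$. Then $M_z$ satisfies the CLI if and only if $V_1z,\dots,V_{\mathsf v}z$ are admissible.*

*Proof.* The second line of (5) reads $M_z(Ax+Bu+w)\le y$. Hence $(x,t)$ is admissible exactly when the right side of (2) is at most $t$; for the "if" part, take a minimizer $u$ and $y=t-L(x,u)$. The CLI thus says that all points of $\operatorname{epi}(M_z)=P(z)$ are admissible. These points include the $V_iz$.

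Conversely, let $V_iz$ have the certificate $(v_i,y_i)$. The conditions (5) are jointly convex in $(x,t,u,y)$ and remain valid when $t$ increases. So, for all convex weights $\theta_i$ and all $\tau\geq0$, the point $\sum_i\theta_iV_iz+(0,\tau)$ has the certificate $\sum_i\theta_i(v_i,y_i)$. By (3), every point of $P(z)$ has this form. ∎

**Remark 1.** The proof also yields the feedback law. For $x\in\operatorname{dom}(M_z)$, any such representation of $(x,M_z(x))$ gives an input $u=\sum_i\theta_iv_i\in\mathbb U$ with $L(x,u)+M_z(Ax+Bu+w)\le M_z(x)$ for all $(A,B,w)\in\mathbb D$.

### 3.3 CLFs with Polyhedral Epigraphs

The nominal theorem uses the following hypothesis, which is Assumption 5 of [6].

**Assumption 3.** Whenever $Ez\le0$, the point $V_1z$ is the unique lowest point of $P(z)$.

**Theorem 1** ([6, Theorem 1]). *Let the system be nominal and let Assumptions 1, 2, and 3 hold. Then the two statements below are equivalent.*

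1. *$P(z)\in\mathcal P(E)$ is the epigraph of an $L$-CLF.*
2. *We have $Ez\le0$ and $V_1z=0$, and for every $i$ there are $v_i\in\mathbb U$ and $y_i\in\mathbb R$ with*

$$
R_iz\in\mathbb X,\qquad L(R_iz,v_i)+y_i\le s_i^\intercal z,\qquad GAR_iz+GBv_i+hy_i\le z. \tag{6}
$$

*Proof.* Both statements include $Ez\le0$. The conditions (6) are the conditions (5) at the point $V_iz$, so by Lemma 1 they can be met if and only if $M_z$ satisfies the CLI. Moreover, $M_z$ is positive definite if and only if the origin is the unique lowest point of its epigraph, that is, if and only if $V_1z=0$. ∎

### 3.4 Robust CLFs with Polyhedral Epigraphs

With $G_j$ denoting the $j$-th row of $G$, the robust counterpart functions of [6] are

$$
D_{i,j}(z,v)=\max_{(A,B,w)\in\mathbb D}\ G_j(AR_iz+Bv+w).
$$

The next hypothesis is used only to express the normalization of $M_z$ by a linear equation.

**Assumption 4.** The last row of $F$ is $(0,\dots,0,-1)$. Whenever $Ez\le0$, the corresponding inequality is active at some point of $P(z)$.

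**Theorem 2** (cf. [6, Theorem 2]). *Let Assumptions 1 and 2 hold. Then the two statements below are equivalent.*

1. *$P(z)\in\mathcal P(E)$ is the epigraph of a robust $L$-CLF.*
2. *We have $Ez\le0$ and $\min_i s_i^\intercal z=0$, and for every $i$ there are $v_i\in\mathbb U$ and $y_i\in\mathbb R$ with*

$$
R_iz\in\mathbb X,\qquad L(R_iz,v_i)+y_i\le s_i^\intercal z,\qquad D_{i,j}(z,v_i)+h_jy_i\le z_j\ \ \text{for all } j. \tag{7}
$$

*Under Assumption 4, the condition $\min_i s_i^\intercal z=0$ can be replaced by $z_{\mathsf f}=0$.*

*Proof.* Both statements include $Ez\le0$. The conditions (7) are the conditions (5) at the point $V_iz$, written row by row, so by Lemma 1 they can be met if and only if $M_z$ satisfies the CLI. Since the CLI forces $\operatorname{dom}(M_z)\subseteq\mathbb X$, the remaining requirement of Definition 1 is $\min M_z=0$. By (4), this means $\min_i s_i^\intercal z=0$. Under Assumption 4, the bound $t\ge-z_{\mathsf f}$ holds on $P(z)$ and is attained, so that $\min M_z=-z_{\mathsf f}$. ∎

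**Remark 2.** Assumption 6 of [6] contains only the first sentence of Assumption 4, although the surrounding text intends the last row to describe a facet. The second sentence holds for templates generated from a simple polyhedron in minimal representation, as proposed in [6, Remark 3]. There, $V_iz$ is defined by turning the inequalities that meet at the $i$-th vertex of the template into equations, and every facet of the template contains a vertex.

## 4 Comparison and Illustration

This section identifies the steps that have been removed and shows why Assumption 4 has two parts.

### 4.1 Comparison with Earlier Proofs

The proof in [6] is already brief, but besides its three parts it relies on facts that it does not spell out. It uses the following steps.

1. The right side of the CLI is convex, by the theorem on partial minimization.
2. A convex function that lies below $M_z$ at the projected vertices lies below $M_z$ everywhere. This rests on the piecewise affine structure of $M_z$. For the corresponding step, [13] selects a cell of the partition and applies Carathéodory's theorem and Jensen's inequality.
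3. The state constraints are moved to the vertices by a separate equivalence.
4. The identity $M_z(R_iz)=s_i^\intercal z$ converts function values into linear expressions.
5. The argument is then adapted to the robust case.

In Lemma 1, the content of the first step survives as the convexity of the constraints (5), which can be read off directly. The other four steps are absent, because the conditions to be proved are the definition of admissibility, evaluated at $V_iz$.

The sufficiency half of Lemma 1 is closest to the argument of Rosolia and Borrelli [11], which also needs no partition. They prove one implication, for a function defined by optimally interpolating stored costs. Lemma 1 is an equivalence for an arbitrary triplet, and it involves no optimization over the weights.

### 4.2 An Illustrative Template

**Example 1.** Let $n_x=n_u=1$, $\mathbb D=\{(1,1,0)\}$, $\mathbb X=\mathbb U=\mathbb R$, and $L=0$. Define $P(z)$ by

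$$
x\le z_1,\qquad -x\le z_2,\qquad x-t\le z_3,\qquad -t\le z_4 .
$$

Let $Ez\le0$ stand for $z_1+z_2\ge0$ and $z_2+z_3\le z_4$, and set

$$
V_1z=(-z_2,\,-z_2-z_3),\qquad V_2z=(z_1,\,z_1-z_3),\qquad V_3z=(-z_2,\,z_1-z_3).
$$

If $Ez\le0$, the last inequality of $P(z)$ is redundant, $M_z(x)=x-z_3$ on the domain $[-z_2,z_1]$, and (3) holds. Conversely, (3) implies $V_1z\in P(z)$, which gives $Ez\le0$. So this is a configuration triplet, and Assumptions 1–6 of [6] are all satisfied. Whenever $Ez\le0$, the conditions (7) hold with $v_i=0$ and $y_i=s_i^\intercal z$.

For $z=(1,0,-1,0)^\intercal$ we have $z_{\mathsf f}=0$, but $M_z(x)=x+1$ on $[0,1]$ has no zero. For $z=(1,0,0,1)^\intercal$, the function $M_z(x)=x$ on $[0,1]$ is a robust $L$-CLF, but $z_{\mathsf f}=1$. Thus, without the second sentence of Assumption 4, the condition $z_{\mathsf f}=0$ is neither sufficient nor necessary.

For the latter parameter we also have $M_z(R_3z)=0<1=s_3^\intercal z$. The identity in Step 4 holds for the templates of Remark 2, but it therefore does not follow from Definition 2, which allows generators above the graph of $M_z$. Lemma 1 covers such triplets without modification.

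## 5 Conclusions

The vertex conditions of [6] state that the generators of an epigraph are admissible, and the control Lyapunov inequality states that all of its points are. Admissibility is preserved by convex combinations and upward shifts, so the two statements coincide. This proves the nominal and the robust characterization together. The two cases differ only in how the minimum of the CLF is normalized.
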